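# A short proof of the optimality theorem for minimax control of a finite Markov chain with infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimization, over non-anticipative policies, of the expected maximum of a nonnegative cost along a controlled Markov chain with finitely many states and actions. Di Marco and González proved that an optimal generalized feedback exists, that the optimal cost is the least nonnegative supersolution of the Bellman equation, and that value iteration from zero converges to it. We obtain these statements together from one chain of inequalities, using an operator with no running cost. The proof is a reduced form of a classical argument of dynamic programming and quotes no result of that theory. We also prove that their discounted algorithm terminates with the stated accuracy.

**Key-words:** stochastic control, minimax optimization, Markov chain, running maximum, value iteration, feedback.

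**AMS Classification:** 93C55, 93E20

## 1 The optimization problem

We give a short, self-contained proof of the results of Di Marco and González [3], under their hypotheses. Section 2 contains the main theorem and Section 3 treats their two algorithms.

### Statement of the problem

Let $\Omega$ be a finite set of states and $A$ a finite set of actions, both nonempty, and let $f:\Omega\times A\to[0,\infty)$. A non-anticipative policy $\alpha$ selects the action $\alpha(n)$, possibly at random, from the history up to time $n$. The state $Y$ evolves according to

$$P\{Y(n+1)=j \mid Y(0),\alpha(0),\dots,Y(n),\alpha(n)\}=p_{Y(n),j}(\alpha(n)). \tag{1}$$

Write $\mathcal A$ for the set of these policies. The cost and the optimal cost, for $Y(0)=i$, are

$$J(i,\alpha)=\mathbb E_\alpha\Big\{\max_{n\ge0}f(Y(n),\alpha(n))\Big\},\qquad u(i)=\inf_{\alpha\in\mathcal A}J(i,\alpha).$$

**Remark 1.1 (Earlier work).** In [3] the maximum is rewritten as a series of nonnegative costs, which places the problem in Strauch's negative dynamic programming [11]. The Bellman equation and the optimality of minimizing feedbacks are then quoted from [9]. Minimality and value iteration are deduced afterwards, through the iterates of an operator attached to each feedback.

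The shortest earlier route that we know squeezes the optimal cost between the limit of value iteration and the cost of a feedback that is minimizing for this limit. For this circle of ideas in general models, see [2, 10], [6, §4.2] and [5, §4]. We use the same squeeze.

We apply it to a terminal payoff, in the manner of Dubins and Savage [4], from whom the viewpoint of least majorants also comes. The running maximum is a standard auxiliary state (see [1, 3, 8]). Value functions that include this maximum in the payoff appear, with discounting, in [8, 12]. Our contribution is the reduction of the argument to the form given in Section 2.3.

## 2 Reduction to a Markov problem

### 2.1 The auxiliary state

Let $F=\{0\}\cup f(\Omega\times A)$. Given an initial point $x=(p,i)\in F\times\Omega$, set $Y(0)=i$ and

$$z_0=p,\qquad z_{n+1}=\max\{z_n,\,f(Y(n),\alpha(n))\},\qquad x_n=(z_n,Y(n)).$$

We call $z_n$ the *record*. It is nondecreasing and bounded, and its limit is

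$$z_\infty=\max\Big\{p,\ \max_{n\ge0}f(Y(n),\alpha(n))\Big\}.$$

**Definition 2.1.** A *generalized feedback* is a map $\pi:F\times\Omega\to A$. It acts through the non-anticipative rule $\alpha(n)=\pi(x_n)$.

### 2.2 The auxiliary cost

The costs considered in [3] are

$$v_\alpha(p,i)=\mathbb E_\alpha\sum_{n\ge0}\big(f(Y(n),\alpha(n))-z_n\big)^+=\mathbb E_\alpha z_\infty-p,\qquad v=\inf_{\alpha\in\mathcal A}v_\alpha. \tag{2}$$

The two expressions agree because the $n$-th term of the series is $z_{n+1}-z_n$. In this section only the second is used.

Since $z_\infty-p=(\max_n f(Y(n),\alpha(n))-p)^+$, we have

$$J(i,\alpha)=v_\alpha(0,i),\qquad u(i)=v(0,i)=\max_{p\in F}v(p,i).$$

### 2.3 Dynamic programming

#### 2.3.1 The operators $M$ and $L$

**Definition 2.2.** For $g:F\times\Omega\to\mathbb R$, put

$$(P_ag)(p,i)=\sum_{j\in\Omega}p_{i,j}(a)\,g\big(\max\{p,f(i,a)\},j\big),\qquad Lg=\min_{a\in A}P_ag.$$

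The Bellman operator of [3] and its set of supersolutions are

$$(Mw)(p,i)=\min_{a\in A}\big\{(f(i,a)-p)^++(P_aw)(p,i)\big\},\qquad S=\{s\ge0: Ms\le s\}.$$

Let $\varphi(p,i)=p$, so that $\varphi(x_n)=z_n$. Since $(P_a\varphi)(p,i)=p+(f(i,a)-p)^+$, we have

$$L(\varphi+w)=\varphi+Mw, \tag{3}$$

with the same minimizing actions on both sides. The operator $L$ is a minimum of finitely many averages on a finite set. It is therefore monotone and continuous, and it fixes constants. By (3), $L\varphi\ge\varphi$.

Conditioning as in (1) gives, for every policy $\alpha$ and every $g$,

$$\mathbb E_\alpha\, g(x_{n+1})=\mathbb E_\alpha\,(P_{\alpha(n)}g)(x_n)\ \ge\ \mathbb E_\alpha\,(Lg)(x_n). \tag{4}$$

Equality holds if $\alpha$ is a generalized feedback that attains the minimum in $Lg$ at every point.

#### 2.3.2 Characterization of the optimal cost

**Theorem 2.1.** *Let $\Omega$ and $A$ be finite and $f\ge0$. Then:*

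1. *$M^n0$ increases to $v$.*
2. *$Mv=v$, and $v$ is the least element of $S$.*
3. *Every generalized feedback $\pi$ that attains the minimum in $Mv$ at every point satisfies $v_\pi=v$. Such a feedback exists and, started with $z_0=0$, it gives $J(i,\pi)=u(i)$ for all $i$.*

**Proof.** By monotonicity, the sequence $L^n\varphi$ increases and stays below every $g$ such that $g\ge\varphi$ and $Lg\le g$. The constant $\max F$ is one such $g$. Hence the sequence has a finite limit $h\ge\varphi$. By continuity $Lh=h$, so $h$ is the least such $g$.

Let $\pi$ attain the minimum in $Lh$ at every point, which is possible because $A$ is finite. Fix an initial point $x$ and any policy $\alpha$. Applying (4) $n$ times gives $\mathbb E_\alpha\varphi(x_n)\ge(L^n\varphi)(x)$, and its equality case gives $\mathbb E_\pi h(x_n)=h(x)$. Thus

$$\mathbb E_\pi z_n\ \le\ \mathbb E_\pi h(x_n)\ =\ h(x)\ =\ \lim_{k\to\infty}(L^k\varphi)(x)\ \le\ \mathbb E_\alpha z_\infty. \tag{5}$$

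Let $n\to\infty$, using monotone convergence, and take the infimum over $\alpha$. By (2), $\varphi+v_\pi\le h\le\varphi+v$. As $v\le v_\pi$, it follows that

$$h=\varphi+v=\varphi+v_\pi.$$

Finally, (3) shows that $L^n\varphi=\varphi+M^n0$, that the functions $g$ above are exactly the $\varphi+s$ with $s\in S$, and that $Lh$ and $Mv$ have the same minimizing actions. This gives the three assertions. □

**Remark 2.1.** Theorem 2.1 contains Proposition 2.4, Corollary 2.1 and Theorems 2.1 and 2.2 of [3].

## 3 Computation of the function $u$

### 3.1 Value iteration

**Algorithm 1** (from [3]). Start from $w^0=0$ and compute $w^{\nu+1}=Mw^\nu$. Stop if two successive iterates coincide.

By Theorem 2.1, $w^\nu(0,i)$ increases to $u(i)$. If the algorithm stops, its last iterate is $v$.

### 3.2 Policy iteration with discount

**Definition 3.1.** For $0<\lambda<1$, let

$$(Q_\lambda w)(p,i)=\min_{a\in A}\big\{(f(i,a)-p)^++\lambda(P_aw)(p,i)\big\}.$$

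This operator is monotone and is a contraction in the maximum norm. Let $V_\lambda$ be its fixed point.

For a generalized feedback $\pi$, let $P_\pi$ be the transition matrix of the chain $(x_n)$. Let $c_\pi=P_\pi\varphi-\varphi\ge0$ be the one-step increase of the record. The undiscounted and discounted costs of $\pi$ are

$$v_\pi=\sum_{n\ge0}P_\pi^nc_\pi,\qquad V_{\pi,\lambda}=\sum_{n\ge0}\lambda^nP_\pi^nc_\pi. \tag{6}$$

If $\pi$ attains the minimum in $Q_\lambda V_\lambda$, then $V_\lambda=c_\pi+\lambda P_\pi V_\lambda$, and so $V_{\pi,\lambda}=V_\lambda$. Step 1 below can therefore always be carried out.

**Algorithm 2** (from [3]).

- **Step 0:** Fix $\varepsilon>0$ and a sequence $\lambda_\nu\uparrow1$ in $(0,1)$. Set $\nu=1$.
- **Step 1:** With $\lambda=\lambda_\nu$, compute $V_\lambda$ and a generalized feedback $\pi$ with $V_{\pi,\lambda}=V_\lambda$.
- **Step 2:** Find $w$ with $w=0$ on the set $R$ of recurrent states of $P_\pi$, and $w=c_\pi+P_\pi w$ outside $R$.
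- **Step 3:** Stop if $w-V_\lambda\le\varepsilon$ everywhere. Otherwise increase $\nu$ by one and return to Step 1.

We use two standard facts about finite Markov chains [7]. Each recurrent class is closed. From any initial state, the probability of being outside $R$ at time $n$ tends to zero geometrically. In particular, $P_\pi^ng\to0$ geometrically whenever $g$ vanishes on $R$.

**Theorem 3.1.** *Let $\Omega$ and $A$ be finite and $f\ge0$. The system in Step 2 has the unique solution $w=v_\pi$. There is a constant $K$, depending only on $f$ and the transition probabilities, such that at every iteration*

$$V_\lambda\le v\le w\le V_\lambda+K(1-\lambda). \tag{7}$$

*Algorithm 2 stops after finitely many iterations, and its output satisfies $v\le w\le v+\varepsilon$.*

**Proof.** The record never decreases, so it is constant on each recurrent class. Hence $c_\pi=0$ on $R$. By (6), $v_\pi$ vanishes on $R$ and solves the system. The difference $d$ of two solutions vanishes on $R$ and satisfies $d=P_\pi d$ everywhere, so $d=P_\pi^nd\to0$. Thus $w=v_\pi\ge v$.

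Since $v\ge0$, we have $Q_\lambda v\le Mv=v$, and therefore $V_\lambda=\lim_nQ_\lambda^nv\le v$.

From (6) and $1-\lambda^n\le n(1-\lambda)$,

$$w-V_\lambda=\sum_{n\ge0}(1-\lambda^n)P_\pi^nc_\pi\le(1-\lambda)\sum_{n\ge0}nP_\pi^nc_\pi.$$

The last series converges because $c_\pi$ vanishes on $R$. Let $K$ be its largest value over the finitely many feedbacks and initial points. This proves (7).

The test in Step 3 succeeds at the latest when $K(1-\lambda_\nu)\le\varepsilon$. Whenever it succeeds, $w\le V_\lambda+\varepsilon\le v+\varepsilon$. □

**Remark 3.1.** This recovers Theorem 3.1 of [3]. It also proves their estimate (24), which is stated there without proof.

## 4 An example

**Example 4.1.** Let $\Omega=\{1,2,3\}$ and $A=\{a,b\}$. States $2$ and $3$ are absorbing, with costs $0$ and $3$. At state $1$:

- action $a$ costs $0$ and leads to $1,2,3$ with probabilities $\frac12,\frac38,\frac18$;
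- action $b$ costs $1$ and leads to $2$.

Write $h_n=L^n\varphi$. For $n\ge1$ we have $h_n(p,2)=p$ and $h_n(p,3)=3$. Also $h_1(0,1)=0$ and

$$h_{n+1}(0,1)=\min\big\{\tfrac12h_n(0,1)+\tfrac38,\ 1\big\}.$$

Hence $h_n(0,1)=\frac34(1-2^{1-n})$ and $u(1)=\frac34$, so Algorithm 1 need not stop.

At $(0,1)$ the only minimizing action for $h$ is $a$. At $(1,1)$ it is $b$, because $h(1,1)=(P_bh)(1,1)=1$ while $(P_ah)(1,1)=\frac54$. The optimal action thus depends on the record.

## 5 Conclusion

For finite state and action sets, the optimality theorem of [3] follows from one monotone limit and the one-step inequality (4).

Compared with [3], the proof needs no prior dynamic programming principle and no convergence result for the operators of individual feedbacks.

Compared with the classical squeeze of Remark 1.1, it dispenses with two auxiliary results. One is the identification of $M^n0$ with a finite-horizon optimal cost. The other is the verification lemma that bounds accumulated costs by an arbitrary supersolution. Their roles are taken by the inequality and the equality case of (4), and minimality follows from monotonicity alone. This second gain is modest: it shortens the classical argument but does not replace its idea.
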